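\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Mobile Kernel Observers: The Price of Point Sensing in Filtering Spatiotemporally Evolving Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many point sensors are needed to estimate an evolving function as accurately as $N$ sensors that measure arbitrary linear functionals. The function follows a finite-dimensional linear Gaussian kernel model, the error is the mean-square $L^2$ error, and the point sensors may be relocated at every step. Suppose that readings are exact and the dynamics do not increase the $L^2$ norm. Then staying within a factor $1+\varepsilon$ of the linear sensors' largest error over $T$ steps takes, in the worst case, between $NH/\varepsilon$ and $NH/\varepsilon+NH+2$ point sensors, where $H=1+\frac12+\dots+\frac1T$. The upper bound is independent of the kernel, the domain and the model dimension, and is attained by an online randomized observer. Both bounds extend to noisy readings, and to damped or expanding dynamics with another explicit $H$. For a fixed number $m>N$ of point sensors, one prescribed time $T$, and nonexpansive time-varying dynamics, the worst-case loss in accuracy is $T^{N/(m-N)}$ up to logarithmic factors. Neither guarantee extends to sensors that stay in place.
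\end{abstract}

\section{Introduction}\label{sec:intro}

Temperature fields, pollutant concentrations and similar processes have many degrees of freedom, but are monitored by a few instruments that each report a value at one location. Linear systems theory offers more freedom, since it lets a sensor measure any linear functional of the state. Kingravi, Maske and Chowdhary \cite{kc,ko} connected the two settings by placing linear dynamics on the weights of a kernel model, so that point sensors become rows of a kernel matrix. They gave conditions for such a matrix to achieve observability with as few rows as the cyclic index of the dynamics, which is also the minimum for unrestricted linear sensors. Their stated goal was robust estimation with far fewer sensors than basis functions, on any domain that carries a kernel. A rank condition cannot settle this, because it says nothing about the size of the error under persistent disturbances. The quantitative question is how many point sensors it takes to match the \emph{accuracy} of $N$ linear sensors.

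For a function that does not evolve, the answer is a constant multiple of $N$. Using volume sampling \cite{drvw}, Guruswami and Sinop \cite{gs} showed that $m\ge N$ exact readings come within a factor $(m+1)/(m+1-N)$ of the best $N$ functionals in mean square. A factor $1+N/m$ can be unavoidable \cite{bdm}. Versions for continuous domains and refinements appear in \cite{bbc,dkm}, and Dolbeault, Krieg and Ullrich \cite{dku} proved a sharp worst-case bound in reproducing kernel Hilbert spaces. Applying the static bound at every step of a filter gives a factor that is exponential in time, since each step's error contaminates later readings. Work on dynamic sensing has used other benchmarks. It includes random and optimal selection from a given pool of sensors \cite{gchm,ywrs}, sparsification of Gramians \cite{soj}, randomly placed measurements of Gaussian fields \cite{kb}, and sensors that move to improve a stability constant \cite{mpv}. To our knowledge, no earlier result gives the price of point sensing relative to arbitrary linear sensing in filtering.

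In this paper, we determine that price for sensors that can be relocated at each step. Let the transition operators have $L^2$ norm at most $a>0$, let $T$ be the horizon, and put
\begin{equation}\label{eq:H}
 h_j=\frac{a^{2j}}{1+a^2+\dots+a^{2j}},\qquad H=\sum_{0\le j<T}h_j .
\end{equation}
Suppose that $N$ linear sensors keep the error below $\nu$, and that point readings have noise variance $\sigma^2\ge0$. Our first result is that, for $m>NH+1$, the worst-case optimal error with $m$ point sensors lies between
\begin{equation}\label{eq:main}
 \nu+(\nu+\sigma^2)\frac{NH}{m}
 \qquad\text{and}\qquad
 \nu+(\nu+\sigma^2)\frac{NH}{m-1-NH}.
\end{equation}
So the static law survives with $N$ replaced by $NH$. The factor $H$ is at most $1+\ln\frac1{1-a^2}$ for $a<1$, is the harmonic number for $a=1$, and grows linearly in $T$ for $a>1$. One observer attains the upper bound at all times, without knowing $N$ or the linear sensors.

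Our second result covers the case $a=1$ with $m>N$ fixed, where the upper bound in \eqref{eq:main} eventually ceases to apply. The worst-case optimal error at a prescribed time $T$ is then
\[
 (\nu+\sigma^2)\,T^{N/(m-N)},
\]
up to a power of $\ln T$ and constants depending on $N$ and $m$. In particular, one spare sensor already makes the loss polynomial.

Section \ref{sec:formulation} sets up the comparison, and Section \ref{sec:theory} constructs the observers and proves the upper bounds. Section \ref{sec:examples} proves the lower bounds and shows that mobility is needed.

\section{Mobile Kernel Observers}

This section describes the model and then gives two ways of placing the sensors.

\subsection{Problem Formulation}\label{sec:formulation}

Let $(\Omega,\mu)$ be a probability space. We work in an $M$-dimensional space of functions on $\Omega$, such as the span of $M$ kernel atoms, with a basis $\phi=(\phi_1,\dots,\phi_M)^\top$ that is orthonormal in $L^2(\mu)$. The kernel and the domain enter only through
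\begin{equation}\label{eq:iso}
 \int_\Omega\phi(x)\phi(x)^\top d\mu(x)=I .
\end{equation}
The function at time $t$ is $f_t=\phi^\top w_t$, so $\|f_t\|_{L^2}=|w_t|$. Its weights obey
\begin{equation}\label{eq:model}
 w_t=A_tw_{t-1}+\eta_t,\qquad w_0=0,\qquad \|A_t\|\le a,
\end{equation}
with independent $\eta_t\sim\mathcal N(0,Q_t)$. The matrices $A_t$ and $Q_t$ are known, and $Q_1$ carries any initial uncertainty.

The \emph{benchmark} observes $V_tw_t$ exactly, for arbitrary matrices $V_t\in\R^{N\times M}$, and runs the Kalman filter. Let $E_t$ be its error covariance, let $\nu_t=\tr E_t$, and let $\nu>0$ bound $\nu_t$ over the horizon. We use two standard properties of this filter. First,
\begin{equation}\label{eq:rank}
 A_tE_{t-1}A_t^\top+Q_t-E_t\ \text{ is positive semidefinite of rank at most }N .
\end{equation}
Second, its estimate has the form
\begin{equation}\label{eq:inject}
 \tilde w_t=A_t\tilde w_{t-1}+B_tb_t,\qquad \tilde w_0=0,\qquad \E|w_t-\tilde w_t|^2\le\nu,
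\end{equation}
with deterministic $B_t\in\R^{M\times N}$ and square-integrable random $b_t\in\R^N$.

A \emph{point strategy with $m$ sensors} chooses $m$ points of $\Omega$ at each time $t$. At each chosen point $x$ it reads $f_t(x)+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2)$ is fresh independent noise. It then outputs an estimate $\hat w_t$. The choices may be random and may depend on earlier readings. The error is $e_t=\E|w_t-\hat w_t|^2$, where the expectation includes any randomness in the locations. Our problem is to bound $e_t$ in terms of $\nu$, uniformly over $\Omega$, $\phi$, $M$, $A_t$, $Q_t$ and $V_t$.

We write $\rho=\nu+\sigma^2$. The eigenvalues of $P\succeq0$ are $\lambda_1(P)\ge\lambda_2(P)\ge\cdots$, padded with zeros, and $P^+$ is its pseudoinverse. For $\theta>0$, set
\[
 \psi_\theta(P)=\theta I-\theta^2(P+\theta I)^{-1},\qquad
 \kappa_\theta(P)=\frac{\tr\psi_\theta(P)}{\theta}=\sum_i\frac{\lambda_i(P)}{\lambda_i(P)+\theta},
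\]
and let $\psi_0=0$. The matrix $\psi_\theta(P)$ is the covariance left after observing the whole state in white noise of variance $\theta$. It increases with $P$ and with $\theta$, and $\psi_\theta(P)\preceq P$. The number $\kappa_\theta(P)$ is a smoothed count of the eigenvalues above $\theta$, and it decreases with $\theta$.

\subsection{Theoretical Results}\label{sec:theory}

We first show that $m$ random point readings can replace a noisy observation of the whole state. Proposition \ref{prop:online} uses this at every step and proves the upper bound in \eqref{eq:main}. Proposition \ref{prop:power} then handles every $m>N$ by choosing the points one at a time.

Let $P\succeq0$ have eigenvalues $\lambda_i$. For $X=(x_1,\dots,x_m)$, let $K_X$ be the matrix with rows $\phi(x_i)^\top$, and put
\[
 G_X=K_XPK_X^\top+\sigma^2I,\qquad P_X=P-PK_X^\top G_X^+K_XP .
\]
Thus $P_X$ is the covariance left after reading at $X$. Define $c_r$ by
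\[
 \sum_{r\ge0}c_rz^r=e^{\sigma^2z}\prod_i(1+\lambda_iz),
\]
and define $c_r^{(i)}$ in the same way with the $i$th factor omitted. Then
\begin{equation}\label{eq:coef}
 c_r=c_r^{(i)}+\lambda_ic_{r-1}^{(i)},\qquad
 rc_r=\sigma^2c_{r-1}+\sum_i\lambda_ic_{r-1}^{(i)} .
\end{equation}
These sequences are log-concave with no internal zeros, since convolution preserves that property.

\begin{definition}\textbf{(Volume Sample)}
If $c_m>0$, a \emph{volume sample for $P$} is a random $X\in\Omega^m$ with density proportional to $\det G_X$ with respect to $\mu^m$. If $c_m=0$, it is any fixed $X$ with $P_X=0$.
\end{definition}

In the second case $\sigma=0$ and $\rank P<m$. Such an $X$ then exists because the vectors $\phi(x)$ span $\R^M$. The next lemma adapts known facts about volume sampling \cite{drvw,gs,bbc,dkm} and a form of Darroch's theorem on modes \cite{darroch}. We include a proof that covers noisy readings.

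\begin{lemma}\label{lem:volume}
Let $X$ be a volume sample for $P$.
\begin{enumerate}
\item[(a)] If $m\ge2$, $\theta>0$ and $\sigma^2/\theta+\kappa_\theta(P)\le m-1$, then $\E P_X\preceq\psi_\theta(P)$.
\item[(b)] In all cases, $\E\tr P_X\le(m+1)\bigl(\sigma^2+\sum_{i>m}\lambda_i\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $c_m>0$ and, after rotating $\phi$, that $P$ is diagonal. For $v\in\R^M$,
\[
 \det G_X\cdot v^\top P_Xv=\det\begin{bmatrix}G_X&K_XPv\\ v^\top PK_X^\top&v^\top Pv\end{bmatrix}.
\]
By \eqref{eq:iso}, the $m\times m$ minors of $K_X$ are orthogonal in $L^2(\mu^m)$ and have squared norm $m!$. For $\sigma=0$, the Cauchy--Binet formula and expansion along the row $v^\top$ therefore give
\[
 \int\det G_X\,d\mu^m=m!\,c_m,\qquad
 \int\det G_X\cdot v^\top P_Xv\,d\mu^m=m!\sum_i\lambda_ic_m^{(i)}v_i^2 .
\]
For $\sigma>0$, expand both determinants in $\sigma^2$. Each subset of $r$ of the points contributes its noiseless determinant times $\sigma^{2(m-r)}$. Since $\binom mr r!=m!/(m-r)!$, the same two formulas result. Hence
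\begin{equation}\label{eq:mean}
 \E P_X=\diag\bigl(\lambda_ic_m^{(i)}/c_m\bigr).
\end{equation}

For (a), by \eqref{eq:coef} and \eqref{eq:mean} it suffices to have $c_m^{(i)}\le\theta c_{m-1}^{(i)}$ for each $i$. Deleting an eigenvalue preserves the hypothesis, so we need only show that the hypothesis implies $c_m\le\theta c_{m-1}$.

Suppose that $c_m>\theta c_{m-1}$. Log-concavity gives $c_{m-1}>\theta c_{m-2}$. We also have $c_{m-1}^{(i)}>\theta c_{m-2}^{(i)}$ for each $i$. Otherwise log-concavity would give $c_m^{(i)}\le\theta c_{m-1}^{(i)}$ as well, and \eqref{eq:coef} would give $c_m\le\theta c_{m-1}$. Consequently
\[
 m-1=\frac{\sigma^2c_{m-2}}{c_{m-1}}+\sum_i\frac{\lambda_ic_{m-2}^{(i)}}{c_{m-1}^{(i)}+\lambda_ic_{m-2}^{(i)}}
 <\frac{\sigma^2}{\theta}+\sum_i\frac{\lambda_i}{\theta+\lambda_i},
\]
which contradicts the hypothesis.

For (b), \eqref{eq:coef} and \eqref{eq:mean} give $\E\tr P_X\le(m+1)c_{m+1}/c_m$. Put $s=\sigma^2+\sum_{i>m}\lambda_i$. By log-concavity, each nonconstant coefficient of $e^{\sigma^2z}\prod_{i>m}(1+\lambda_iz)$ is at most $s$ times the preceding one. The remaining factor $\prod_{i\le m}(1+\lambda_iz)$ has degree at most $m$, so $c_{m+1}\le sc_m$.
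\end{proof}

The second lemma lets us carry the benchmark's covariance through an update without paying for it again.

\begin{lemma}\label{lem:split}
For $E,D\succeq0$ and $\theta\ge0$, there is $D'\succeq0$ such that $\psi_\theta(E+D)\preceq E+D'$ and $\lambda_i(D')\le\psi_\theta(\lambda_i(D))$ for all $i$.
\end{lemma}

\begin{proof}
For $\theta=0$ take $D'=0$. Otherwise let $Z=\theta^{1/2}(E+\theta I)^{-1/2}$. Inverting $E+D+\theta I=Z^{-1}(ZDZ+\theta I)Z^{-1}$ gives
\[
 \psi_\theta(E+D)=\psi_\theta(E)+Z\psi_\theta(ZDZ)Z .
\]
Let $D'$ be the last term. Since $\|Z\|\le1$, multiplying a positive semidefinite matrix by $Z$ on both sides increases none of its ordered eigenvalues.
\end{proof}

\begin{algorithm}[t]
\caption{Mobile Kernel Observer}\label{alg:obs}
\begin{algorithmic}
\STATE {\bfseries Input:} basis $\phi$, number of sensors $m\ge2$, noise variance $\sigma^2$.
\STATE Set $\bar P_0=0$ and $\hat w_0=0$.
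\FOR{$t=1,2,\dots$}
\STATE 1) Form $P=A_t\bar P_{t-1}A_t^\top+Q_t$.
\STATE 2) Draw an independent volume sample $X$ for $P$, and read $y\in\R^m$ at $X$.
\STATE 3) With $L=PK_X^\top G_X^+$, output $\hat w_t=A_t\hat w_{t-1}+L(y-K_XA_t\hat w_{t-1})$.
\STATE 4) Set $\theta_t=\inf\{\theta>0:\sigma^2/\theta+\kappa_\theta(P)\le m-1\}$ and $\bar P_t=\psi_{\theta_t}(P)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:online}
Consider any model \eqref{eq:model} and any benchmark with $N$ sensors. If $m>NH+1$, then Algorithm \ref{alg:obs} satisfies
\[
 e_t\le\nu+(\nu+\sigma^2)\frac{NH}{m-1-NH}\qquad\text{for all }t\le T .
\]
If $a<1$, one may take $T=\infty$. In that case the bound also holds with $e_t$ and $\nu$ replaced by $\limsup e_t$ and $\limsup\nu_t$.
\end{proposition}

\begin{proof}
The quantities $\bar P_t$ and $\theta_t$ are deterministic. If $\theta_t=0$, then $\sigma=0$ and $\rank P<m$, so $P_X=0$. If $\theta_t>0$, the constraint in step 4 holds with equality. In both cases,
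\begin{equation}\label{eq:balance}
 \E P_X\preceq\bar P_t,\qquad \sigma^2+\tr\bar P_t=(m-1)\theta_t,
\end{equation}
where the first relation uses Lemma \ref{lem:volume}(a).

We check by induction that the covariance of $w_t-\hat w_t$ is at most $\bar P_t$. The prediction error has covariance at most $P$ and is independent of $X$. So the updated error has covariance at most
\[
 \E\bigl[(I-LK_X)P(I-LK_X)^\top+\sigma^2LL^\top\bigr]=\E P_X\preceq\bar P_t .
\]

Put $\Theta_{t,j}=\max(\theta_{t-j},\dots,\theta_t)$. We next construct $D_t\succeq0$ with
\begin{equation}\label{eq:invariant}
 \bar P_t\preceq E_t+D_t,\qquad \rank D_t\le Nt,\qquad
 \lambda_{jN+1}(D_t)\le h_j\Theta_{t,j}\quad(0\le j<t).
\end{equation}
Start from $D_0=0$. By \eqref{eq:rank}, the matrix in step 1 satisfies $P\preceq E_t+D$, where $D$ is $A_tD_{t-1}A_t^\top$ plus a positive semidefinite matrix of rank at most $N$. Weyl's inequality gives $\lambda_{i+N}(D)\le a^2\lambda_i(D_{t-1})$. Let $D_t$ be the matrix that Lemma \ref{lem:split} supplies for $E_t$, $D$ and $\theta_t$. The first two claims in \eqref{eq:invariant} follow, as does $\lambda_1(D_t)\le\theta_t$. For $j\ge1$, writing $\Theta=\Theta_{t,j}$,
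\[
 \lambda_{jN+1}(D_t)\le\psi_\Theta(a^2h_{j-1}\Theta)=\frac{a^2h_{j-1}}{1+a^2h_{j-1}}\,\Theta=h_j\Theta .
\]

Taking traces in \eqref{eq:invariant} and using \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:closed}
 e_t\le(m-1)\theta_t-\sigma^2\le\nu_t+N\sum_{j<t}h_j\Theta_{t,j}.
\end{equation}
Apply the second inequality at the time where $\theta^*=\max_{s\le t}\theta_s$ is attained. It gives $(m-1-NH)\theta^*\le\nu+\sigma^2$. Substituting this into \eqref{eq:closed} proves the bound.

Finally, let $a<1$ and $T=\infty$. The $\theta_t$ are bounded and the $h_j$ are summable, so the sum in \eqref{eq:closed} has upper limit at most $H\limsup\theta_t$. The same two steps then apply to the upper limits.
\end{proof}

When $m\le NH+1$ this argument gives nothing. We instead fix the time $T$ at which the estimate is wanted, and steer $\kappa_\theta$ down to a constant by that time. Each step of the dynamics adds at most $N$ to $\kappa_\theta$. Each reading removes almost $1$, provided that we raise $\theta$ slightly. The use of a resolvent potential with a moving threshold comes from Batson, Spielman and Srivastava \cite{bss}.

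Only \eqref{eq:inject} is used from here on. Let $\mathcal G$ be the Hilbert space of square-integrable random variables, and let $\Pi$ be the orthogonal projection onto the span of the readings taken so far. At time $t$, define
\[
 U:\R^M\to\mathcal G,\qquad Uv=(I-\Pi)(v^\top\tilde w_t),\qquad D=U^*U .
\]
Thus $D$ is the error matrix of the best linear estimate of $\tilde w_t$ from the point readings.

\begin{lemma}\label{lem:step}
Let $k>1$, $0<\delta\le1$ and $k\theta\ge64\rho/\delta^2$. If $\kappa_{(1-1/k)\theta}(D)\le k+1-\delta$, then one more reading at a suitable point changes $D$ to a matrix $D'$ with $\kappa_\theta(D')\le k$.
\end{lemma}

\begin{proof}
Put $p_i=\lambda_i(D)/(\lambda_i(D)+\theta)$, $\kappa=\sum p_i$ and $v=\sum p_i(1-p_i)$. Then
\begin{equation}\label{eq:shift}
 \kappa+\frac vk\le\sum_i\frac{p_i}{1-(1-p_i)/k}=\kappa_{(1-1/k)\theta}(D)\le k+1-\delta .
\end{equation}
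If $\kappa\le k$, any point will do, so assume $\kappa>k$.

The new part of a reading at $x$ is
\[
 g(x)=(I-\Pi)(f_t(x)+\zeta)=U\phi(x)+g_0(x),
\]
where $\int\|g_0\|^2d\mu\le\rho$ by \eqref{eq:iso} and \eqref{eq:inject}. If $g=g(x)\ne0$, then $D'=D-(U^*g)(U^*g)^\top/\|g\|^2$. Let $R=\theta(UU^*+\theta I)^{-1}$, so that $0\prec R\preceq I$. We have
\[
 U(D+\theta I)^{-1}U^*=I-R,\qquad \theta U(D+\theta I)^{-2}U^*=R-R^2 .
\]
The Sherman--Morrison formula therefore gives
\begin{equation}\label{eq:drop}
 \kappa_\theta(D')=\kappa-\frac{\langle g,(R-R^2)g\rangle}{\langle g,Rg\rangle}
 =\kappa-1+\frac{\|Rg\|^2}{\|R^{1/2}g\|^2}.
\end{equation}
By \eqref{eq:iso}, $\int\|RU\phi\|^2d\mu=\theta v$ and $\int\|R^{1/2}U\phi\|^2d\mu=\theta\kappa$. Put $s=\sqrt{v/\kappa}\le1$ and $\epsilon=\delta/8$, so that $\sqrt{\rho/(\theta\kappa)}\le\epsilon$. The triangle inequality yields
\[
 \frac{\int\|Rg\|^2d\mu}{\int\|R^{1/2}g\|^2d\mu}
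 \le\Bigl(\frac{s+\epsilon}{1-\epsilon}\Bigr)^2
 \le s^2+\frac{4\epsilon}{(1-\epsilon)^2}\le\frac vk+\delta,
\]
and shows that the denominator is positive. So at some $x$ with $g(x)\ne0$, the last ratio in \eqref{eq:drop} is at most $v/k+\delta$. Now \eqref{eq:shift} gives $\kappa_\theta(D')\le k$.
\end{proof}

\begin{proposition}\label{prop:power}
Let $m>N\ge1$, $\beta=N/(m-N)$ and $a\le1$. For every model, benchmark and finite $T$, there is a deterministic schedule of $m$ points per step, depending on $T$, and a linear estimate with
\[
 e_T\le C(N,m)\,(\nu+\sigma^2)\,T^{\beta}.
\]
The conclusion holds more generally for any square-integrable $w_1,\dots,w_T$ that admit an approximation \eqref{eq:inject} with $\|A_t\|\le1$, whether or not they satisfy \eqref{eq:model}.
\end{proposition}

\begin{proof}
Positive constants $c,C$ depend only on $N$ and $m$. Put $n=m-N$, so that $m/n=1+\beta$. For $1\le j\le T$, let $u_j=(j/T)^{\beta/2}$ and $\delta_j=nu_j/(2m)$. Define
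\[
 k_1=\tfrac54,\quad k_{j+1}=k_j+n-m\delta_j,\qquad
 \vartheta_1=\Theta,\quad \vartheta_{j+1}=\vartheta_j(1-1/k_j)^m .
\]

\emph{Choice of $\Theta$.} Since $u_j$ increases, $k_j-1\ge(j-1)n(1-u_j/2)$. Hence $k_j\ge j/2$, and for $j\ge2$,
\[
 -\ln(1-1/k_j)\le\frac1{k_j-1}\le\frac{1+u_j}{(j-1)n}.
\]
Also $\sum_{j=2}^Tu_j/(j-1)\le C$. It follows that $\vartheta_{j+1}\ge c\,\Theta j^{-m/n}$, and so $k_j\vartheta_{j+1}\ge c\,\Theta j^{-\beta}$. Taking $\Theta=C\rho T^\beta$ with $C$ large, we obtain
\begin{equation}\label{eq:room}
 k_j\vartheta_{j+1}\ge64\rho/\delta_j^2\quad(1\le j\le T),\qquad \Theta\ge4\rho .
\end{equation}

\emph{The steps before $T$.} We choose the points so that $\kappa_{\vartheta_j}(D)\le k_j$ after the readings at time $T-j$. This holds for $j=T$, because $D=0$ at time $0$.

Suppose that it holds for $j+1$. By \eqref{eq:inject}, advancing time replaces $U$ by $UA_t^\top$ plus an operator of rank at most $N$. So the $(i+N)$th singular value of the new $U$ is at most the $i$th singular value of the old one. Before the readings at time $T-j$, we therefore have
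\[
 \kappa_{\vartheta_{j+1}}(D)\le k_{j+1}+N=k_j+m(1-\delta_j).
\]
Apply Lemma \ref{lem:step} for $i=m-1,\dots,0$ in turn, with
\[
 k=k_j+i(1-\delta_j),\qquad \theta=\vartheta_j(1-1/k_j)^i,\qquad\delta=\delta_j .
\]
The condition on $k\theta$ follows from \eqref{eq:room}. The condition on $D$ follows from the preceding bound, because $(1-1/k)\theta\ge\vartheta_j(1-1/k_j)^{i+1}$. After these $m$ readings, $\kappa_{\vartheta_j}(D)\le k_j$.

\emph{The last step.} Before the readings at time $T$, we have $\kappa_\Theta(D)\le k_1+N\le m+\frac14$. Let $P$ be the error matrix of the best linear estimate of $w_T$ at that moment. Then $P\preceq2(D+E)$, where $E=\E(w_T-\tilde w_T)(w_T-\tilde w_T)^\top$ has trace at most $\nu$. Lemma \ref{lem:split} gives
\[
 \kappa_{2\Theta}(P)\le\kappa_\Theta(D+E)\le\kappa_\Theta(D)+\nu/\Theta\le m+\tfrac12 .
\]
Put $p_i=\lambda_i(P)/(\lambda_i(P)+2\Theta)$. For $i>m$ we get $1-p_i\ge1/(2m+2)$, and so $\lambda_i(P)\le4(m+1)\Theta p_i$. Thus $\sum_{i>m}\lambda_i(P)\le4(m+1)^2\Theta$. By Lemma \ref{lem:volume}(b), some $X\in\Omega^m$ has $\tr P_X\le C\rho T^\beta$, and we read there.

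Every choice of a point depended only on second moments, so the schedule is deterministic.
\end{proof}

\section{Extremal Examples}\label{sec:examples}

All three examples begin with a model $f_t^0$ on a finite set $\Omega_0$ with the uniform measure. Its disturbance at each step is a linear function of $N$ new coordinates of a vector $\xi\sim\mathcal N(0,sI)$ in $\R^{NT}$, where $s$ is large. On a finite set, the atoms of any strictly positive definite kernel span all functions, so these are kernel models.

Let $O$ be the matrix that maps $\xi$ to the weights of $f_T^0$. For a schedule of $m$ points per step, let $\Phi$ map $\xi$ to the $mT$ scheduled values of $f^0$. The next lemma adds a fine-scale disturbance that linear sensors can average out and point sensors cannot.

\begin{lemma}\label{lem:mask}
Let $\nu>0$, let $W>m$ be an integer, and put $\rho'=(1-m/W)\rho$. There is a model on $\Omega_0\times\{1,\dots,W\}$ with the same bound $a$, and a benchmark with $N$ sensors and $\nu_t\le\nu$, such that every point strategy satisfies
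\[
 e_T\ge\nu\Bigl(1-\frac{m+1}W\Bigr)+\min_\Phi\ \tr\Bigl[O\bigl(s^{-1}I+\Phi^\top\Phi/\rho'\bigr)^{-1}O^\top\Bigr].
\]
The minimum is over the projections to $\Omega_0$ of the schedules that the strategy can use. If the original model is time-invariant, so are the new model and the benchmark.
\end{lemma}

\begin{proof}
Set $f_t(x,i)=f_t^0(x)+z_t(x,i)$. Here the vectors $z_t(x,\cdot)$ are centered Gaussian with covariance $\nu(I-\mathbf 1\mathbf 1^\top/W)$, independent of each other and of $\xi$. Then $z_t$ is orthogonal to all functions of $x$ alone. Extend $A_t$ by zero on the orthogonal complement of those functions. The benchmark measures the projection of $f_t$ onto the range of the original $Q_t$. By induction it recovers $f_t^0$ exactly, so $\nu_t\le\E\|z_t\|^2\le\nu$.

Given the readings and the locations, the posterior law is the Gaussian one for the realized schedule, even if the locations were chosen adaptively. Its covariance does not depend on the values read. It therefore suffices to treat a fixed schedule. The errors in $f_T^0$ and $z_T$ add, by orthogonality.

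The covariance of $z_T$ has $|\Omega_0|(W-1)$ eigenvalues equal to $\nu/(|\Omega_0|W)$, and only $m$ readings involve $z_T$. This gives the first term.

For the second term, replace the $r$ readings taken at the same point and time by their average, which loses no information. At most $m$ distinct points are used in each step. So the noise $z+\zeta$ in these averages has covariance at least
\[
 \diag\bigl(\nu(1-m/W)+\sigma^2/r\bigr)\succeq\diag(\rho'/r).
\]
Hence the posterior precision matrix of $\xi$ is at most $s^{-1}I+\Phi^\top\Phi/\rho'$.
\end{proof}

\subsection{Transport through delocalized modes}

In the first example, every reading carries the same amount of information about a given mode, wherever it is taken.

\begin{proposition}\label{prop:shift}
Let $a,\nu,\delta>0$ and $\sigma\ge0$, and let $N,m,T$ be positive integers. There is a time-invariant model with $\|A\|\le a$, and a benchmark with $N$ sensors and $\nu_t\le\nu$, for which every point strategy with $m$ sensors has
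\[
 e_T\ge\nu+(\nu+\sigma^2)NH/m-\delta .
\]
\end{proposition}

\begin{proof}
Let $\Omega_0=\{-1,1\}^{NT}$. Its coordinate functions $\chi_{j,i}$, for $0\le j<T$ and $1\le i\le N$, are orthonormal. Set $A\chi_{j,i}=a\chi_{j+1,i}$ for $j<T-1$, and let $A$ vanish on the orthogonal complement of these functions. The disturbance at time $t$ is $\sum_i\xi_{t,i}\chi_{0,i}$. Thus
\[
 f_t^0=\sum_{j<t}\sum_ia^j\xi_{t-j,i}\chi_{j,i}.
\]
For every schedule, the diagonal entry of $\Phi^\top\Phi$ belonging to $\xi_{T-j,i}$ equals $m(1+a^2+\dots+a^{2j})$. A positive definite matrix $J$ satisfies $(J^{-1})_{ll}\ge1/J_{ll}$. So the trace in Lemma \ref{lem:mask} is at least
\[
 N\sum_{j<T}\frac{a^{2j}}{s^{-1}+m(1+a^2+\dots+a^{2j})/\rho'} .
\]
This tends to $\rho NH/m$ as $s,W\to\infty$.
\end{proof}

Propositions \ref{prop:online} and \ref{prop:shift} prove \eqref{eq:main}. Solving for $m$ gives the number of sensors.

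\begin{corollary}
Let $\sigma=0$, $\varepsilon>0$ and $T<\infty$. Let $m^*$ be the least $m$ such that every model \eqref{eq:model} with an $N$-sensor benchmark admits a point strategy with $e_t\le(1+\varepsilon)\nu$ for all $t\le T$. Then
\[
 NH/\varepsilon\le m^*\le NH/\varepsilon+NH+2 .
\]
\end{corollary}

\subsection{Random mixing}

The last proof ignored the way errors in old modes corrupt the estimates of new ones. When the modes are mixed at every step, no schedule avoids this effect, and the exponent in Proposition \ref{prop:power} is attained.

\begin{proposition}\label{prop:mixing}
Fix $m>N\ge1$ and put $\beta=N/(m-N)$. For all sufficiently large $T$, and all $\nu>0$ and $\sigma\ge0$, there is a time-varying model with $\|A_t\|\le1$, and a benchmark with $N$ sensors and $\nu_t\le\nu$, for which every point strategy with $m$ sensors has
\[
 e_T\ge c(N,m)\,(\nu+\sigma^2)\,\frac{T^\beta}{(\ln T)^{4\beta+1}},\qquad c(N,m)>0 .
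\]
\end{proposition}

\begin{proof}
Positive constants $c,C$ depend only on $N$ and $m$.

\emph{The model.} Let $|\Omega_0|=T^8$. Number the coordinates of $\xi$ from newest to oldest, so that coordinate $l$ is present during the last $\lceil l/N\rceil$ steps. Let $Y_t$ be a $T^8\times NT$ matrix whose $Nt$ columns present at time $t$ have standard normal entries, and whose other columns vanish. All these entries are independent.

The singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+r$ of $\sqrt p$, with probability at least $1-2e^{-r^2/2}$ \cite[Theorem II.13]{ds}. Take $r=T$. With probability tending to one, the present columns of every $T^{-4}Y_t$ have singular values in $[1-T^{-2},1+T^{-2}]$. By a union bound, we may also assume that every entry of every $Y_t$ is at most $5\sqrt{\ln T}$ in absolute value.

On this event, put $\gamma=(1-T^{-2})/(1+T^{-2})$ and $f_t^0=\gamma^tY_t\xi$. Let $A_t$ send $Y_{t-1}b$ to $\gamma Y_tb$ for every $b$ supported on the coordinates present at time $t-1$. Let it vanish on the orthogonal complement of the range of $Y_{t-1}$. Then $\|A_t\|\le1$, and $f_t^0-A_tf_{t-1}^0$ depends only on the $N$ new coordinates.

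Enlarge the points used at each step to a set of exactly $m$ distinct points. Let $\Psi$ be the $mT\times NT$ matrix formed by the corresponding rows of the $Y_t$, and put $\Gamma=\Psi^\top\Psi$. Then $\Phi^\top\Phi\preceq m\Gamma$ and $O^\top O\succeq cI$. We will show that, with probability tending to one, every schedule has $\Gamma$ invertible and
\begin{equation}\label{eq:goal}
 \tr\Gamma^{-1}\ge c\,T^\beta(\ln T)^{-4\beta-1}.
\end{equation}
We then fix such matrices $Y_t$. There are finitely many schedules, so Lemma \ref{lem:mask} with $W=2m$ and $s$ large gives the proposition.

\emph{One schedule.} Let $k=2\lceil(\ln T)^4\rceil$, and write $\Psi_l$ for column $l$ of $\Psi$. Let $d_l$ be its distance from the span of $\Psi_1,\dots,\Psi_{l-1}$. For $l>k$, let $d_l'$ be its distance from the span of $\Psi_{k+1},\dots,\Psi_{l-1}$.

The column $\Psi_l$ is a standard Gaussian vector in a coordinate subspace of dimension $m\lceil l/N\rceil$. This subspace contains all the earlier columns, and $\Psi_l$ is independent of them. Conditionally on them, $d_l^2$ and $d_l'^2-d_l^2$ are therefore independent chi-square variables. Their degrees of freedom are $r_l=m\lceil l/N\rceil-l+1$ and $k$, where
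\[
 l/\beta\le r_l\le l/\beta+m+1 .
\]
So $\Gamma$ is almost surely invertible, and the ratios $\alpha_l=d_l^2/d_l'^2$ are independent with laws $\mathrm{Beta}(r_l/2,k/2)$.

By Jacobi's identity, the leading $k\times k$ block of $\Gamma^{-1}$ has determinant $\prod_{l>k}d_l'^2\big/\prod_ld_l^2$. The arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
 \tr\Gamma^{-1}\ge k\Bigl(\prod_{l\le k}d_l^2\prod_{l>k}\alpha_l\Bigr)^{-1/k}.
\end{equation}

\emph{All schedules.} Consider the blocks $J<l\le2J$ for $J=k,2k,4k,\dots$ with $2J\le NT$. Put
\[
 S_J=\sum_{J<l\le2J}\frac1{r_l+k}\ge c,\qquad \delta=\frac1{\ln T},\qquad p=\frac{\delta J}{2\beta}.
\]
Within a block $2p/(r_l+k)\le\delta$, so
\[
 \E\alpha_l^p=\prod_{i=0}^{k/2-1}\frac{r_l/2+i}{r_l/2+i+p}
 \le\Bigl(1+\frac{2p}{r_l+k}\Bigr)^{-k/2}
 \le\exp\Bigl(-\frac{(1-\delta)pk}{r_l+k}\Bigr).
\]
By Markov's inequality, the bound
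\begin{equation}\label{eq:block}
 \prod_{J<l\le2J}\alpha_l\le\exp\bigl(-(1-2\delta)kS_J\bigr)
\end{equation}
fails with probability at most $\exp(-\delta pkS_J)\le\exp(-cJ\ln^2T)$.

The left side of \eqref{eq:block} depends on the schedule only through at most its last $2J$ steps. There are at most $T^{16mJ}$ choices for these. Since $\sum_JT^{16mJ}\exp(-cJ\ln^2T)\to0$, with probability tending to one \eqref{eq:block} holds for all blocks and all schedules at once.

The blocks cover $k<l\le NT/2$, so $\sum_JS_J\ge\beta\ln(T/k)-C$. The remaining $\alpha_l$ are at most $1$, and the bound on the entries gives $d_l^2\le25mk\ln T$ for $l\le k$. Substituting into \eqref{eq:amgm} gives $\tr\Gamma^{-1}\ge c\,(T/k)^\beta/\ln T$, which is \eqref{eq:goal}.
\end{proof}

\subsection{Sensors that stay in place}

The last example shows that neither upper bound extends to sensors with fixed locations.

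\begin{proposition}\label{prop:fixed}
For all $m$, $T$, $\nu>0$ and $\sigma\ge0$, there is a time-invariant model with $\|A\|\le1$ in which one fixed linear sensor achieves $\nu_t\le\nu$, while any $m$ point sensors at fixed locations have
\[
 e_T\ge\frac{(\nu+\sigma^2)\,T}{5m(2m+1)^4}.
\]
\end{proposition}

\begin{proof}
Put $\ell=2m+1$. Let $F$ be the $\ell\times\ell$ matrix whose rows, as functions of $0\le j<\ell$, are the constant $1$ and the functions $\sqrt2\cos(2\pi qj/\ell)$ and $\sqrt2\sin(2\pi qj/\ell)$ for $1\le q\le m$. Let $\Omega_0$ index the rows. The columns are then orthonormal in $L^2(\Omega_0)$. Let $A$ send each column to the next and the last to zero. With $\xi_t=0$ for $t\le0$, set
\[
 f_t^0(x)=\sum_{0\le j<\ell}F_{xj}\xi_{t-j}.
\]

The rows carry $m+1$ frequencies, so $m$ fixed sensors miss one of them, say $\omega$. Consider the input $b_t=(t/T)\cos(\omega(T-t))$ for $1\le t\le T$, extended by zero for $t\le0$. As a function of $j$, the sequence $b_{t-j}$ differs by at most $\ell/T$ from a sinusoid of frequency $\omega$. That sinusoid is orthogonal to every observed row. Hence each entry of $\Phi b$ is at most $\sqrt2\,\ell^2/T$ in absolute value, and $|\Phi b|^2\le2m\ell^4/T$.

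Take $W=2m$ and $J=s^{-1}I+2\Phi^\top\Phi/\rho$. The trace in Lemma \ref{lem:mask} is at least $(J^{-1})_{TT}$. Since $b_T=1$, the Cauchy--Schwarz inequality gives
\[
 (J^{-1})_{TT}\ge\frac1{b^\top Jb}\ge\Bigl(\frac Ts+\frac{4m\ell^4}{\rho T}\Bigr)^{-1}.
\]
The claim follows for $s$ large.
\end{proof}

\section{Conclusions}

We compared mobile point sensors with arbitrary linear sensors in finite-dimensional linear Gaussian kernel models, uniformly over kernels, domains and dimensions. In the worst case, matching $N$ linear sensors takes on the order of $NH$ point sensors. For nonexpansive dynamics, $H$ is the logarithm of the horizon up to an additive constant. With a fixed number $m>N$ of sensors and such dynamics, the worst-case loss at a prescribed time grows with the exact exponent $N/(m-N)$.

The schedule that attains this exponent depends on the prescribed time, and we have not determined the best guarantee that holds at all times when $m\le NH+1$. The logarithmic gap between Propositions \ref{prop:power} and \ref{prop:mixing}, and the effect of limits on sensor speed, also remain open.

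\end{document}
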